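# A SHORT PROOF OF THE RISK BOUND FOR LEARNING TO ALIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the risk bound of Shalev-Shwartz, Keshet and Singer for their music alignment algorithm. The proof expands one random variable by the binomial theorem and applies Markov's inequality. It uses neither Hoeffding's inequality nor an estimate of binomial coefficients. It recovers the original constants, even when the separating vector is chosen after the training set is seen. On the way, it shows that the factor $\ln(em/k)$ in the bound can be replaced by $\ln 4$.

## 1. INTRODUCTION

Aligning a recording with its score means finding the time at which each written note is played. Shalev-Shwartz, Keshet and Singer [15] learn to do this by repeatedly correcting a linear scoring rule on the worst training example. They show that, under a margin assumption, the number of corrections is at most an integer $k$ determined by the margin and the required accuracy. Their main theorem turns this into a bound on the risk.

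Their intuition is that the examples that never trigger a correction act as a validation set. The obstacle is that this set depends on the data. The usual remedy is to list the possible validation sets, prove a tail bound for each, and estimate the length of the list.

We use instead the fact that *every subset* of the unused examples is a validation set for the same output. The binomial theorem sums over these subsets exactly, and the result is an exponential moment bound.

**Related work** The usual remedy is the sample compression argument of Littlestone and Warmuth [11] (see also [8, 9]). Insensitivity to the deletion of unused examples is called *stability*. Bousquet et al. [3] showed that it removes the logarithm from compression bounds. It has been applied to the Perceptron [10] and to algorithms that select the worst example [13]. Campi and Garatti [5] obtained sharp bounds for a data-dependent compression size, and elementary proofs of bounds of this type were given by Berger [2] and by Paccagnan and Tirlea [14].

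The closest antecedents of our lemma are the random subsampling technique of Clarkson and Shor [6] and the identity of Calafiore [4, Eq. (8)], which deletes one observation and computes an expectation in two ways. The iteration bound is the classical relaxation argument [1, 12], also used in [7], and we include it for completeness. Our contribution is the direct proof of the risk bound, not a new rate.

## 2. PROBLEM SETTING

An example is a pair $(\mathbf z,\bar y)$, where $\mathbf z$ consists of a recording and a score and $\bar y$ is their true alignment. Given a feature map $\boldsymbol\phi$ into $\mathbb R^n$, each $\mathbf w\in\mathbb R^n$ defines an alignment function

$$f_{\mathbf w}(\mathbf z)=\operatorname*{argmax}_{\bar y}\ \mathbf w\cdot\boldsymbol\phi(\mathbf z,\bar y). \tag{1}$$

Predicting $\bar y'$ in place of $\bar y$ costs $\gamma(\bar y,\bar y')\in[0,L]$. For a distribution $Q$ over examples, put $\operatorname{risk}(f)=\mathbb E_Q\,\gamma(\bar y,f(\mathbf z))$.

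Fix an accuracy $\epsilon_0>0$. We say that $f$ *misses* $(\mathbf z,\bar y)$ if $\gamma(\bar y,f(\mathbf z))\ge\epsilon_0$, and write $\rho(f)$ for the probability of a miss under $Q$. A miss costs at most $L$ and any other example costs less than $\epsilon_0$, so

$$\operatorname{risk}(f)\le\epsilon_0+L\,\rho(f). \tag{2}$$

As usual, all functions are assumed measurable. We read $0^0$ as $1$, and $k\ln(em/k)$ as $0$ when $k=0$.

Sec. 3 recalls the algorithm and states the two theorems of [15]. Sec. 4 proves them, Sec. 5 compares the proof with earlier arguments, and Sec. 6 mentions a possible extension.

## 3. THE LEARNING ALGORITHM AND ITS GUARANTEES

The algorithm appears in Fig. 1.

> **Input:** a list $S$ of examples and the accuracy $\epsilon_0$
>
> **Initialize:** $\mathbf w=\mathbf 0$
>
> **While** $f_{\mathbf w}$ misses some example of $S$:
>
> 1. Choose the example $(\mathbf z,\bar y)$ of $S$ on which $f_{\mathbf w}$ has the largest cost.
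> 2. Set $\bar y'=f_{\mathbf w}(\mathbf z)$ and $\mathbf a=\boldsymbol\phi(\mathbf z,\bar y)-\boldsymbol\phi(\mathbf z,\bar y')$.
> 3. Update $\mathbf w\leftarrow\mathbf w+\tau\mathbf a$, where $\tau=\big(\sqrt{\gamma(\bar y,\bar y')}-\mathbf w\cdot\mathbf a\big)/\|\mathbf a\|^2$.
>
> **Output:** $f=f_{\mathbf w}$

**Figure 1.** The learning algorithm of [15].

For the output to be a function of $S$, ties must be resolved by some rule, which [15] leaves implicit. We take the maximizer in Eq. (1) to be any fixed function of $(\mathbf w,\mathbf z)$, and in step 1 we take the earliest of the tied examples. Any other order of precedence fixed independently of $S$ works equally well. A run that never stops, or that reaches $\mathbf a=\mathbf 0$, has no output.

The first theorem says that a margin forces the run to be short.

**Theorem 1.** *Suppose that for every $(\mathbf z,\bar y)$ in $S$ and every $\bar y'$ we have $\|\boldsymbol\phi(\mathbf z,\bar y')\|\le 1/2$ and*

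$$\mathbf w^\star\cdot\boldsymbol\phi(\mathbf z,\bar y)\ \ge\ \mathbf w^\star\cdot\boldsymbol\phi(\mathbf z,\bar y')+\sqrt{\gamma(\bar y,\bar y')}. \tag{3}$$

*Then the algorithm returns an output after at most $\|\mathbf w^\star\|^2/\epsilon_0$ iterations.*

A short run leaves most examples unused. The main theorem draws the consequence for the risk.

**Theorem 2.** *Let $S$ consist of $m$ independent draws from $Q$, and let $0<\delta\le1$. With probability at least $1-\delta$, the following holds. Whenever $S$ and a vector $\mathbf w^\star$ satisfy the hypotheses of Thm. 1 and $k=\lceil\|\mathbf w^\star\|^2/\epsilon_0\rceil<m$, the output $f$ satisfies*

$$\operatorname{risk}(f)\ \le\ \epsilon_0+L\sqrt{\frac{k\ln(em/k)+\ln(1/\delta)}{2(m-k)}}. \tag{4}$$

The condition $k<m$ is implicit in [15] through the denominator, and for $\delta=0$ the bound is infinite. Since Eq. (3) concerns only the training set, we allow $\mathbf w^\star$, and hence $k$, to depend on $S$. A vector fixed in advance is a special case.

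## 4. PROOFS

**Proof of Thm. 1.** Consider an update $\mathbf w'=\mathbf w+\tau\mathbf a$, and let $g=\sqrt{\gamma(\bar y,\bar y')}\ge\sqrt{\epsilon_0}$. Eq. (1) gives $\mathbf w\cdot\mathbf a\le0$, and Eq. (3) gives $\mathbf w^\star\cdot\mathbf a\ge g$, so $\mathbf a\ne\mathbf 0$. As $\|\mathbf a\|\le1$, we get $\tau>0$ and $\|\tau\mathbf a\|\ge g$. The update makes $\mathbf w'\cdot\mathbf a=g\le\mathbf w^\star\cdot\mathbf a$. Hence

$$\|\mathbf w^\star-\mathbf w\|^2=\|\mathbf w^\star-\mathbf w'\|^2+2\tau(\mathbf w^\star-\mathbf w')\cdot\mathbf a+\|\tau\mathbf a\|^2\ \ge\ \|\mathbf w^\star-\mathbf w'\|^2+\epsilon_0 .$$

The squared distance to $\mathbf w^\star$ starts at $\|\mathbf w^\star\|^2$ and cannot become negative. ∎

Now let $S$ consist of $m$ independent draws from $Q$. Let $U\subseteq\{1,\dots,m\}$ index the examples that the algorithm never chooses.

**Lemma 3.** *Let $h:[0,1]\to[0,\infty)$ satisfy $(1-x)h(x)\le c$ for all $x$. Put $X=\big(1+h(\rho(f))\big)^{|U|}$ if the run on $S$ has an output $f$, and $X=0$ otherwise. Then $\mathbb E X\le(1+c)^m$.*

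**Proof.** For each fixed $J\subseteq\{1,\dots,m\}$, let $f_J$ be the output when the examples indexed by $J$ are deleted from $S$. Put $X_J=h(\rho(f_J))^{|J|}$ if $f_J$ exists and misses none of the deleted examples, and $X_J=0$ otherwise. The deleted examples are independent of the retained ones. So, given retained examples for which $f_J$ exists, it misses no deleted example with probability $(1-\rho(f_J))^{|J|}$. Thus $\mathbb E X_J\le c^{|J|}$.

Suppose that $f$ exists and $J\subseteq U$. Deleting $J$ changes no iteration, because the example chosen in that iteration is still present and is still the earliest of largest cost. Both runs then stop at $f$, which misses nothing in $S$. Hence $X_J=h(\rho(f))^{|J|}$, and the binomial theorem gives $X=\sum_{J\subseteq U}X_J$. In all cases, therefore, $X\le\sum_J X_J$, where the sum is over all subsets of $\{1,\dots,m\}$, and

$$\mathbb E X\ \le\ \sum_J c^{|J|}\ =\ (1+c)^m. \qquad ∎$$

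**Proof of Thm. 2.** The derivative of $(1-x)e^{2x^2}$ is $-(1-2x)^2e^{2x^2}\le-(1-2x)^2$. Integrating from $0$ to $x\in[0,1]$ gives

$$(1-x)e^{2x^2}\ \le\ 1-x+2x^2-\tfrac43x^3\ =\ 1-\tfrac x4-\tfrac x{12}(3-4x)^2\ \le\ 1-\tfrac x4. \tag{5}$$

So Lemma 3 applies with $h(x)=4e^{2x^2}-1$ and $c=3$. By Markov's inequality, $X\le4^m/\delta$ with probability at least $1-\delta$.

Fix such an $S$, take any $\mathbf w^\star$ and $k$ as in the theorem, and write $\rho=\rho(f)$. Thm. 1 gives $|U|\ge m-k$, so $(4e^{2\rho^2})^{m-k}\le X\le 4^m/\delta$. Taking logarithms,

$$2(m-k)\rho^2\ \le\ k\ln4+\ln(1/\delta). \tag{6}$$

We may replace $\ln 4$ here by $\ln(em/k)$. Indeed, if $m\ge3k/2$ then $em\ge4k$, and otherwise the left side is at most $2(m-k)<k\le k\ln(em/k)$. Solving for $\rho$ and using Eq. (2) gives Eq. (4). ∎

Eq. (6) shows that Thm. 2 also holds with $\ln4$ in place of $\ln(em/k)$.

A different $h$ removes the square root. Take $h(x)=e^x$ and $c=1$, and use $1+e^x\ge2e^{x/2}$. The same steps give $(2e^{\rho/2})^{m-k}\le2^m/\delta$, so Thm. 2 remains true with Eq. (4) replaced by

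$$\operatorname{risk}(f)\ \le\ \epsilon_0+2L\,\frac{k\ln2+\ln(1/\delta)}{m-k}.$$

This is the rate known for stable compression schemes [3, 10].

## 5. COMPARISON WITH EARLIER ARGUMENTS

Every compression proof of Thm. 2 needs the iteration bound, the fact that the chosen examples reproduce the run, and the independence of held-out examples. Table 1 lists what each approach needs in addition.

| Approach | Additional steps | Allows $k$ to depend on $S$ | Removes $\ln(m/k)$ |
|---|---|---|---|
| General compression [9] | Hoeffding's inequality, union bound, estimate of the number of subsets | After splitting $\delta$ over $k$ | No |
| Consistent compression [8, 11] | Tail bound per subset, union bound, estimate of the number of subsets, $1-x\le e^{-2x^2}$ | After splitting $\delta$ over $k$ | No |
| Blocks [3, 10] | Construction of a covering family, union bound, estimate of its size | After splitting $\delta$ over $k$ | Yes |
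| Berger [2] | Reduction to a unique compression set, symmetry, union bound, optimization over a subsample size | After splitting $\delta$ over $k$ | Yes |
| Campi and Garatti [5] | Infinite-dimensional duality, estimate of an implicit root | Yes | Yes |
| Paccagnan and Tirlea [14] | Two relations on a triangular array, separate treatment of atoms, estimate of an implicit root | Yes | Yes |
| Sec. 4 | Binomial theorem, Markov's inequality, Eq. (5) | Yes | Yes |

**Table 1.** Routes from the iteration bound to an explicit risk bound.

The shortest earlier route is the second. When $k$ is fixed in advance, our saving over it is modest: the sum over $J$ takes the place of the union bound, and it is evaluated exactly rather than estimated. When $k$ is determined by the training set, that route needs a further union bound over $k$, whose cost must then be absorbed to recover Eq. (4). Our proof needs no such step, because the event $X\le4^m/\delta$ does not involve $k$.

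The longer arguments of [5, 14] give sharper numerical bounds than ours. Moreover, for the permutation-invariant rules it covers, the polynomial bound of Garatti and Campi, as presented in [4, Sec. 3.2], yields the same tail estimate as Lemma 3 when applied to the polynomial $\delta\big((t+c)/(1+c)\big)^m$. Lemma 3 reaches this estimate without that theory.

## 6. FUTURE WORK

Lemma 3 uses the fact that the output misses no unused example. It would be interesting to find an equally short proof, with comparable constants, for a variant of the algorithm that tolerates misses on non-separable data.
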